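\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\pib}{\boldsymbol{\pi}}
\newcommand{\rhob}{\boldsymbol{\rho}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rbb}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of primal convergence for variable density sampling with block constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
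Many imaging devices acquire their measurements by blocks. Boyer, Weiss and Bigot compute a distribution from which to draw the blocks by running Nesterov's accelerated scheme on the dual of an entropy-regularized problem. Their main theorem bounds the squared error of the primal iterates by an explicit $O(1/k^2)$ quantity. We give a short, self-contained proof of this bound, with the same constant, for all norms and prox-functions. It rests on one elementary fact: a strongly convex function grows quadratically away from its minimizer. It needs no duality theorem, no dual solution and no Lipschitz estimate for a gradient, and it includes the analysis of the acceleration. The proof also bounds the Kullback--Leibler divergence. Finally, it shows that starting away from the center of the prox-function, a case that the original argument does not cover, costs at most a factor two.
\end{abstract}

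\noindent\textbf{Key-words:} blocks of measurements, entropic regularization, accelerated gradient methods, primal convergence, strong convexity.

\section{Introduction}

Compressed sensing recovers a sparse signal from a small number of random linear measurements \cite{CRT06,Don06}. In the theory, these measurements are often drawn one at a time from a density $\pb$. A Magnetic Resonance Imaging scanner cannot operate in this way, because it collects whole blocks of Fourier coefficients, such as lines. Boyer, Weiss and Bigot \cite{BWB14} therefore draw blocks from a distribution $\pib^\star$ designed to imitate $\pb$. This distribution solves a large convex problem, which they treat by applying the scheme of Nesterov \cite{Nes05} to its dual.

The scheme produces dual points $\yb_k$, whereas the user needs the associated distributions $\pib_k$. The main guarantee of \cite{BWB14}, their Theorem~4.6, is an explicit bound of order $1/k^2$ on $\|\pib_k-\pib^\star\|^2$. To obtain it, the authors establish Fenchel--Rockafellar duality, show that the dual objective has a Lipschitz gradient, and quote Nesterov's rate. They then return to the primal space through a computation with conjugate functions and two Bregman divergences, for which they name \cite{FP11} as a precedent.

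A shortcut is known for this last stage. Beck and Teboulle \cite{BT14} bound the primal distance by the dual error using the strong convexity of the Lagrangian; see also \cite[Lemma~2.2]{NP16}. Their argument works in any norm, and inserting it in \cite{BWB14} gives the simplest earlier proof that we know. It leaves the other stages in place. One still needs strong duality, the Lipschitz continuity of the dual gradient, the descent lemma and Nesterov's theorem.

In this paper, we remove the first three of these results and prove the required form of the fourth by a short induction. We use the strong convexity inequality of the Lagrangian at the beginning of the argument as well as at the end, so that it replaces the whole study of the dual gradient. We also evaluate Nesterov's estimate function at an explicit vector of signs instead of a dual solution. The only property of $\pib^\star$ that we then need is its definition.

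Taken separately, the ingredients are classical. The induction is that of \cite[Lemma~1]{Nes05}, written in a compact form close to those of \cite{Tse08,DO19}. Deriving a quadratic upper bound directly from strong convexity is a standard device for conjugate and max-type functions, see e.g.\ \cite{DGN14}. Averaging the primal responses comes from \cite[Theorem~3]{Nes05}, and underlies recent work on accuracy certificates \cite{BL26}. The expression of an entropic gap as a Kullback--Leibler divergence is Gibbs' variational principle; see \cite[Proposition~2.1]{PMA26} for a recent use. Our contribution is to arrange these ideas into a complete proof which imports no theorem of convex optimization.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:setting} recalls the sampling problem. Section~\ref{sec:optim} establishes the basic inequality, states the theorem and compares the proof with earlier ones. The two remaining proofs are written out in the appendices.

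\section{Notation}
\label{sec:notation}

We follow the notation of \cite{BWB14}. The spaces $E=\Rbb^m$ and $F=\Rbb^n$ carry arbitrary norms $\|\cdot\|_E$ and $\|\cdot\|_F$, their duals are $E^*$ and $F^*$, and all pairings are written $\langle\cdot,\cdot\rangle$. A linear map $\Mb:E\to F^*$ has an adjoint $\Mb^*:F\to E^*$, whose operator norm satisfies
\[
\langle \Mb\hb,\qb\rangle\le \|\Mb^*\|_{F\to E^*}\|\hb\|_E\|\qb\|_F .
\]
We write $\Delta_m$ for the probability simplex of $E$ and $B_\infty=[-1,1]^n\subset F$. For $\pib,\rhob\in\Delta_m$, where $\rhob$ has positive entries, the neg-entropy and the Kullback--Leibler divergence are
\[
\Ec(\pib)=\sum_{j=1}^m\pi_j\log\pi_j,
\qquad
\KL(\pib\,\|\,\rhob)=\sum_{j=1}^m\pi_j\log\frac{\pi_j}{\rho_j},
\]
with $0\log 0=0$. Summing the inequalities $\pi_j\log(\pi_j/\rho_j)\ge\pi_j-\rho_j$ shows that $\KL\ge0$.

Finally, a function $f$ on a convex set $C$ is called $\sigma$-strongly convex for a norm $\|\cdot\|$ when, for all $u,v\in C$ and $t\in[0,1]$,
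\begin{equation}
\label{eq:sc}
f(tv+(1-t)u)\le tf(v)+(1-t)f(u)-\frac{\sigma}{2}t(1-t)\|v-u\|^2 .
\end{equation}

\section{Sampling by blocks of measurements}
\label{sec:setting}

\subsection{Problem setting}

We are given a target density $\pb$ on $n$ measurements, and blocks $I_1,\dots,I_m\subseteq\{1,\dots,n\}$ of common size $\ell$. Let $\Mb$ be the $n\times m$ matrix whose $(i,j)$ entry is $1/\ell$ if $i\in I_j$, and $0$ otherwise. Drawing the blocks from $\pib\in\Delta_m$ induces the density $\Mb\pib$ on the measurements. This structure plays no role below: $\Mb$ may be any nonzero matrix and $\pb$ any vector.

\subsection{The variational problem}

The distribution proposed in \cite{BWB14} is
\begin{equation}
\label{eq:PP}
\tag{PP}
\pib^\star=\argmin_{\pib\in\Delta_m}F_\alpha(\pib),
\qquad
F_\alpha(\pib)=\|\Mb\pib-\pb\|_{\ell^1}+\alpha\Ec(\pib),
\end{equation}
where $\alpha>0$. It is well defined, since $F_\alpha$ is continuous and strictly convex on a compact convex set. We fix a constant $\sigma_\Ec>0$ such that $\Ec$ is $\sigma_\Ec$-strongly convex on $\Delta_m$ for $\|\cdot\|_E$, for instance the largest one. The following classical fact serves only to show that this is possible.

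\begin{prop}
\label{prop:entropy}
Such a constant exists for every norm on $E$. The value $\sigma_\Ec=1$ is admissible for all $\ell^p$-norms, $p\in[1,\infty]$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\section{Optimization}
\label{sec:optim}

\subsection{Quadratic growth and the Lagrangian}

The whole analysis is built on the next observation.

\begin{prop}
\label{prop:growth}
If $f$ is $\sigma$-strongly convex on $C$ and attains its minimum at $u$, then
\[
f(u)+\frac{\sigma}{2}\|v-u\|^2\le f(v)\qquad\forall v\in C .
\]
\end{prop}
\begin{proof}
The left-hand side of \eqref{eq:sc} is at least $f(u)$. Subtract $f(u)$, divide by $t$ and let $t\to0$.
\end{proof}

For $\qb\in F$, let $\pib(\qb)\in\Delta_m$ be the distribution with entries
\[
\pi_j(\qb)=\frac{e^{-(\Mb^*\qb)_j/\alpha}}{Z(\qb)},
\qquad
Z(\qb)=\sum_{j=1}^m e^{-(\Mb^*\qb)_j/\alpha}.
\]
The function minimized by the algorithm\footnote{Proposition~4.1 of \cite{BWB14} has a minus sign before the logarithm. This is a misprint: the expressions of $J_\alpha$ as a maximum and of $\nabla J_\alpha$ in Appendix~C of that paper agree with the sign used here.} and the Lagrangian are
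\[
J_\alpha(\qb)=\langle\pb,\qb\rangle+\alpha\log Z(\qb),
\qquad
\Lc(\pib,\qb)=\langle\pb-\Mb\pib,\qb\rangle-\alpha\Ec(\pib).
\]
With this sign convention, $\Lc$ is concave in $\pib$ and affine in $\qb$.

\begin{prop}
\label{prop:gibbs}
For all $\pib\in\Delta_m$ and $\qb\in F$,
\begin{equation}
\label{eq:key}
J_\alpha(\qb)-\Lc(\pib,\qb)=\alpha\KL(\pib\,\|\,\pib(\qb))\ge\frac{\alpha\sigma_\Ec}{2}\|\pib-\pib(\qb)\|_E^2 .
\end{equation}
In particular, $\Lc(\pib(\qb),\cdot)$ is the affine function tangent to $J_\alpha$ at $\qb$.
\end{prop}
\begin{proof}
For the equality, insert $\log\pi_j(\qb)=-(\Mb^*\qb)_j/\alpha-\log Z(\qb)$ in the definition of $\KL$. The function $\KL(\cdot\,\|\,\pib(\qb))$ is $\Ec$ plus a linear term, and it attains its minimum $0$ at $\pib(\qb)$. The inequality is thus Proposition~\ref{prop:growth}. By \eqref{eq:key}, the affine function $\Lc(\pib(\qb),\cdot)$ lies below the smooth function $J_\alpha$ and touches it at $\qb$, so it is the tangent.
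\end{proof}

\subsection{Convergence of the primal iterates}

\subsubsection{The algorithm}

Let $d$ be a prox-function, that is, a continuous function on $B_\infty$ which is $\sigma_d$-strongly convex for $\|\cdot\|_F$, with $\sigma_d>0$. Its minimizer $\qb_c$ is called the center, and $d$ is normalized by $d(\qb_c)=0$. Set
\[
D=\max_{\qb\in B_\infty}d(\qb),
\qquad
L_\alpha=\frac{\|\Mb^*\|_{F\to E^*}^2}{\alpha\sigma_\Ec}.
\]
Starting from $\qb_0\in B_\infty$, Nesterov's scheme \cite{Nes05}, which is Algorithm~1 of \cite{BWB14}, computes for $k\ge0$
\begin{align}
\yb_k&\in\argmin_{\yb\in B_\infty}\ \langle\nabla J_\alpha(\qb_k),\yb-\qb_k\rangle+\frac{L_\alpha}{2}\|\yb-\qb_k\|_F^2,
\label{eq:y}\\
\zb_k&=\argmin_{\qb\in B_\infty}\ \frac{L_\alpha}{\sigma_d}d(\qb)+\sum_{i=0}^k\frac{i+1}{2}\big[J_\alpha(\qb_i)+\langle\nabla J_\alpha(\qb_i),\qb-\qb_i\rangle\big],
\label{eq:z}\\
\qb_{k+1}&=\frac{2}{k+3}\zb_k+\frac{k+1}{k+3}\yb_k .
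\label{eq:q}
\end{align}
Any minimizer may be selected in \eqref{eq:y}. The output at iteration $k$ is $\pib_k=\pib(\yb_k)$.

\begin{thm}
\label{thm:main}
With Nesterov's initialization $\qb_0=\qb_c$, we have for every $k\ge0$
\begin{equation}
\label{eq:main}
\|\pib_k-\pib^\star\|_E^2
\le\frac{2}{\sigma_\Ec}\KL(\pib^\star\,\|\,\pib_k)
\le\frac{8\,\|\Mb^*\|_{F\to E^*}^2\,D}{\alpha^2\sigma_\Ec^2\,\sigma_d\,(k+1)(k+2)} .
\end{equation}
For any other $\qb_0\in B_\infty$, the same inequalities hold with $D+d(\qb_0)$ in place of $D$.
\end{thm}

The inequality between the outer terms of \eqref{eq:main} is Theorem~4.6 of \cite{BWB14}. Appendix~\ref{app:main} derives the theorem from Propositions~\ref{prop:growth} and~\ref{prop:gibbs} alone.

\subsubsection{Choosing the starting point}

Algorithm~1 of \cite{BWB14} is printed with an unspecified $\qb_0\in B_\infty$, but the condition $\qb_0=\qb_c$ is implicit in its analysis. That analysis relies on \cite[Theorem~2]{Nes05}, according to which every minimizer $\qb^\star$ of $J_\alpha$ on $B_\infty$ satisfies
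\begin{equation}
\label{eq:dualrate}
J_\alpha(\yb_k)-J_\alpha(\qb^\star)\le\frac{4L_\alpha d(\qb^\star)}{\sigma_d(k+1)(k+2)} .
\end{equation}
Nesterov proves this for $\qb_0=\qb_c$, and it can fail otherwise.

To see this, take $m=n=2$, $\Mb$ the identity, $\pb=(\frac12,\frac12)$ and $\alpha=1$. Use the $\ell^1$-norm on $E$, the $\ell^2$-norm on $F$ and $d=\frac12\|\cdot\|_{\ell^2}^2$. Then $L_\alpha=1$ and $J_\alpha(u,v)=\log(2\cosh\frac{u-v}{2})$. The point $\qb^\star=0$ is a minimizer, for which the right-hand side of \eqref{eq:dualrate} vanishes. However, $\qb_0=(1,-1)$ gives $\yb_0=(1-\frac12\tanh1)\,\qb_0$, which is not a minimizer.

The first part of Theorem~\ref{thm:main} thus covers every case established in \cite{BWB14}. The second part is an addition. We do not know whether the term $d(\qb_0)\le D$ can be removed from it.

\subsection{Comparison with earlier proofs}

Even with the shortcut of \cite{BT14}, the earlier route to \eqref{eq:main} goes through five results. Here is what becomes of each of them in Appendix~\ref{app:main}.
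\begin{enumerate}
\item \emph{Strong duality} \cite[Proposition~4.1]{BWB14}, which rests on a minimax theorem, is not used. We only need the inequality $F_\alpha(\pib^\star)\le F_\alpha(\bar{\rhob})$ for one explicit distribution $\bar{\rhob}$.
\item \emph{The Lipschitz continuity of $\nabla J_\alpha$} \cite[Proposition~4.3]{BWB14}, obtained from two optimality conditions and the strong monotonicity of $\nabla\Ec$, is not used.
\item \emph{The descent lemma}, which integrates this Lipschitz bound along a segment, is not used. One application of \eqref{eq:key} gives the upper bound for which items 2 and 3 were needed.
\item \emph{Nesterov's rate} \eqref{eq:dualrate} is not quoted. We keep the induction behind it and write it out in full.
\item \emph{The passage from the dual error to the primal distance} needs no separate lemma. It is a second application of \eqref{eq:key}.
\end{enumerate}

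\section{Conclusion}

The primal guarantee of Boyer, Weiss and Bigot follows from the quadratic growth of two functions: the Kullback--Leibler divergence on the simplex and Nesterov's estimate function on the cube. The resulting proof keeps the original constant and the freedom to choose the norms. It also controls $\KL(\pib^\star\,\|\,\pib_k)$, a natural error measure for a distribution from which blocks are drawn independently. Finding the best constant for an arbitrary starting point is left open.

\appendix

\section{Proof of Proposition \ref{prop:entropy}}
\label{app:entropy}

We recall the usual argument \cite{Nes05}. At a point $\pib\in\Delta_m$ with positive entries, the second derivative of $\Ec$ in a direction $\hb$ is $\sum_j h_j^2/\pi_j$, which is at least $\|\hb\|_{\ell^1}^2$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:sc} holds for the $\ell^1$-norm with $\sigma=1$ between such points, and on all of $\Delta_m$ by continuity. Every norm on $\Rbb^m$ is bounded by a multiple of $\|\cdot\|_{\ell^1}$, and $\|\cdot\|_{\ell^p}\le\|\cdot\|_{\ell^1}$. \qed

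\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Since $d(\qb_c)=0$, we can treat both parts at once by taking any $\qb_0\in B_\infty$. Put
\[
\rhob_k=\pib(\qb_k),\qquad a_k=\frac{k+1}{2},\qquad A_k=\sum_{i=0}^k a_i=\frac{(k+1)(k+2)}{4}\ge a_k^2,
\]
and define the $L_\alpha$-strongly convex function
\[
\psi_k(\qb)=\frac{L_\alpha}{\sigma_d}\big(d(\qb)+d(\qb_0)\big)+\sum_{i=0}^k a_i\,\Lc(\rhob_i,\qb).
\]
By Proposition~\ref{prop:gibbs}, $\Lc(\rhob_k,\cdot)$ is the tangent to $J_\alpha$ at $\qb_k$. Thus \eqref{eq:y} and \eqref{eq:z} say that, over $B_\infty$, the point $\yb_k$ minimizes $\Lc(\rhob_k,\cdot)+\frac{L_\alpha}{2}\|\cdot-\qb_k\|_F^2$ and the point $\zb_k$ minimizes $\psi_k$.

\paragraph{Step 1: one iteration.}
Let $\hb=\rhob_k-\pib_k$. We have $J_\alpha(\yb_k)=\Lc(\pib_k,\yb_k)$ and $J_\alpha(\qb_k)=\Lc(\rhob_k,\qb_k)$, and the affine function $\Lc(\pib_k,\cdot)-\Lc(\rhob_k,\cdot)$ has slope $\Mb\hb$. Using \eqref{eq:key} at $(\pib_k,\qb_k)$ and then completing the square, we get
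\begin{align*}
J_\alpha(\yb_k)-\Lc(\rhob_k,\yb_k)
&=\langle\Mb\hb,\yb_k-\qb_k\rangle-\big[J_\alpha(\qb_k)-\Lc(\pib_k,\qb_k)\big]\\
&\le\|\Mb^*\|_{F\to E^*}\|\hb\|_E\|\yb_k-\qb_k\|_F-\frac{\alpha\sigma_\Ec}{2}\|\hb\|_E^2\\
&\le\frac{L_\alpha}{2}\|\yb_k-\qb_k\|_F^2 .
\end{align*}
The minimality of $\yb_k$ now yields
\begin{equation}
\label{eq:step}
J_\alpha(\yb_k)\le\Lc(\rhob_k,\wb)+\frac{L_\alpha}{2}\|\wb-\qb_k\|_F^2\qquad\forall\wb\in B_\infty .
\end{equation}

\paragraph{Step 2: the induction.}
We claim that for all $k\ge0$,
\begin{equation}
\label{eq:inv}
A_kJ_\alpha(\yb_k)\le\psi_k(\zb_k).
\end{equation}
For $k=0$, take $\wb=\zb_0$ in \eqref{eq:step} and multiply by $A_0=a_0=\frac12$. The claim follows from $\frac{\sigma_d}{4}\|\zb_0-\qb_0\|_F^2\le d(\zb_0)+d(\qb_0)$, which is \eqref{eq:sc} at $t=\frac12$ combined with $d\ge0$.

For $k\ge1$, the update \eqref{eq:q} reads $A_k\qb_k=A_{k-1}\yb_{k-1}+a_k\zb_{k-1}$. Define $\wb\in B_\infty$ by $A_k\wb=A_{k-1}\yb_{k-1}+a_k\zb_k$, so that $\wb-\qb_k=\frac{a_k}{A_k}(\zb_k-\zb_{k-1})$. Then
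\begin{align*}
A_kJ_\alpha(\yb_k)
&\le A_{k-1}\Lc(\rhob_k,\yb_{k-1})+\frac{L_\alpha}{2}\|\zb_k-\zb_{k-1}\|_F^2+a_k\Lc(\rhob_k,\zb_k)\\
&\le\psi_{k-1}(\zb_{k-1})+\frac{L_\alpha}{2}\|\zb_k-\zb_{k-1}\|_F^2+a_k\Lc(\rhob_k,\zb_k)\\
&\le\psi_{k-1}(\zb_k)+a_k\Lc(\rhob_k,\zb_k)=\psi_k(\zb_k).
\end{align*}
The first line is \eqref{eq:step} together with $a_k^2\le A_k$. The second uses $\Lc(\rhob_k,\cdot)\le J_\alpha$ and the induction hypothesis. The third is Proposition~\ref{prop:growth} applied to $\psi_{k-1}$.

\paragraph{Step 3: testing at a vector of signs.}
Let $\bar{\rhob}=\frac{1}{A_k}\sum_{i=0}^k a_i\rhob_i\in\Delta_m$ and $\sv=\sgn(\Mb\bar{\rhob}-\pb)\in B_\infty$, the sign being taken entrywise. Since $\pib^\star$ minimizes $F_\alpha$ and $\yb_k\in B_\infty$,
\[
\Lc(\bar{\rhob},\sv)=-F_\alpha(\bar{\rhob})\le-F_\alpha(\pib^\star)\le\Lc(\pib^\star,\yb_k).
\]
Set $\varepsilon_k=\frac{L_\alpha(D+d(\qb_0))}{\sigma_dA_k}$. By \eqref{eq:inv}, the minimality of $\zb_k$ and the concavity of $\Lc(\cdot,\sv)$,
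\[
J_\alpha(\yb_k)\le\frac{\psi_k(\sv)}{A_k}\le\varepsilon_k+\Lc(\bar{\rhob},\sv)\le\varepsilon_k+\Lc(\pib^\star,\yb_k).
\]
Therefore \eqref{eq:key} at $(\pib^\star,\yb_k)$ gives
\[
\frac{\alpha\sigma_\Ec}{2}\|\pib_k-\pib^\star\|_E^2
\le\alpha\KL(\pib^\star\,\|\,\pib_k)
\le\varepsilon_k
=\frac{4\,\|\Mb^*\|_{F\to E^*}^2\,(D+d(\qb_0))}{\alpha\sigma_\Ec\,\sigma_d\,(k+1)(k+2)} .
\]
Dividing by $\alpha\sigma_\Ec/2$ proves the theorem. \qed

\end{document}
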